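# A Sharp Threshold for Simulating Lower-Tail P-Values of Word Patterns

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**The avoidance of a motif in a DNA or protein sequence is assessed by a lower-tail p-value, which can be exponentially small in the sequence length $n$. We locate the threshold for estimating such p-values efficiently. Let the background be a fixed stationary Markov chain with positive transition probabilities. Let the motif be any set of words of length at most $m$, and let $\mu$ be the probability that one of them ends at a given position. Fix $\delta>0$. If $m\mu\le 1-\delta$, every lower-tail p-value of the overlapping or non-overlapping count can be estimated with relative error $\epsilon$ in time polynomial in $n$ and $1/\epsilon$, using only membership tests for the motif. No such algorithm exists for all DNA motifs with $m\mu\le 1+\delta$, unless NP = RP. For independent uniform bases and access by membership tests, the best degree of the polynomial lies between $\exp\{\Omega(\delta^{-1/3})\}$ and $\exp\{O(\delta^{-1}\log\delta^{-1})\}$ as $\delta\to0$.**

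## 1. INTRODUCTION

A word pattern can be significant because it is scarce. Bacterial genomes avoid restriction sites (Gelfand and Koonin, 1997), and selection removes spurious binding sites (Hahn et al., 2003). The evidence in such cases is a p-value $P\{N\le c\}$ for the word count $N$. Exact recursions may need a number of states exponential in the word length, and exact p-values for weight matrices are NP-hard to compute (Zhang et al., 2007). The usual Poisson-type bounds control absolute rather than relative error, see Reinert et al. (2000). Large deviation formulae such as those of Nuel (2004) are asymptotic for a fixed motif. For the upper tail, Chan, Zhang and Chen (2008) introduced importance sampling by insertion of words, and gave conditions for its asymptotic optimality when $c$ is fixed. Insertion does not help in the lower tail, where words have to be kept out of the whole sequence.

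The relevant parameter turns out to be the *load* $m\mu$, where $m$ bounds the word lengths and $\mu$ is the probability that a word ends at a given position. The closest earlier results concern $c=0$ and independent uniform letters. Liu et al. (2026) gave approximate counting algorithms under a local lemma condition. After $m$ consecutive positions are grouped into one constraint, their condition covers loads up to $1/(36e)$. Under a condition going back to Miller (2012), Rosenfeld (2022) bounded the growth rate of motif-free sequences, and Bui and Rosenfeld (2024) showed that their numbers are supermultiplicative up to a constant. For words of length $m$ that condition reaches loads of about $1/e$. In the other direction, Schützenberger (1964) and Mykkeltveit (1972) showed that the smallest unavoidable sets of words of length $m$ have load $1+o(1)$.

We show that, for Markov backgrounds with positive transition probabilities, load 1 is the threshold for efficient simulation of the entire lower tail. Section 2 gives a sequential Monte Carlo algorithm of polynomial cost for loads bounded below 1. Its analysis rests on a quantitative form of the theorem on unavoidable sets, given in Section 3. Section 4 shows that the problem is NP-hard for DNA motifs as soon as loads above 1 are allowed. Section 5 shows that, with access by membership tests, the degree of the polynomial must blow up as the load approaches 1. The proofs are in Appendices A–D.

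## 2. SEQUENTIAL MONTE CARLO FOR LOWER TAILS

### *2.1 Word counts and the load*

Let $s_1,s_2,\ldots$ be a stationary Markov chain on a finite alphabet $\mathcal X$, with transition probabilities $\sigma(xy)>0$ and stationary distribution $\pi$. Write $\mathbf s_t=s_1\cdots s_t$, and $P(\mathbf u)=P\{\mathbf s_t=\mathbf u\}$ for a word $\mathbf u$ of length $t$. Let $\rho\ge1$ be the least number with $\rho^{-1}\le\sigma(xy)/\pi(y)\le\rho$ for all $x,y$. Then
$$\rho^{-1}P(\mathbf u)P(\mathbf v)\le P(\mathbf{uv})\le\rho P(\mathbf u)P(\mathbf v).\tag{2.1}$$

A motif $\mathcal V$ is any set of non-empty words of length at most $m$. Let $\mu$ be the probability that $\mathbf s_m$ ends with a word of $\mathcal V$. The load of $\mathcal V$ is $m\mu$.

The *overlapping count* of $\mathbf u$ is the number of its positions at which a word of $\mathcal V$ ends. The *non-overlapping count* is the largest number of disjoint occurrences of words of $\mathcal V$ in $\mathbf u$. We let $N(\mathbf u)$ denote either one. For any letter $x$,
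$$N(\mathbf ux)\le N(\mathbf u)+1,\qquad 0\le N(\mathbf{uv})-N(\mathbf u)-N(\mathbf v)\le B(\mathbf u,\mathbf v),\tag{2.2}$$
where $B(\mathbf u,\mathbf v)$ is the number of positions, among the first $m$ of $\mathbf v$, at which a word of $\mathcal V$ ends in $\mathbf{uv}$. For integers $k\ge0$ let
$$F_t(k)=P\{N(\mathbf s_t)\le k\},$$
with $F_t(k)=1$ when $t\le0$. The p-value of interest is $p=F_n(c)$. An estimator $\hat p$ has relative error at most $\epsilon$ if $E(\hat p-p)^2\le\epsilon^2p^2$.

### *2.2 Resampling within each value of the count*

The algorithm keeps $M$ weighted sequences for each value of the count. It needs no word bank and no tilting parameter.

**ALGORITHM S.**

1. Store the empty sequence with weight 1.
2. For $t=1,\ldots,n$:

   (a) Replace each stored sequence $\mathbf u$, of weight $w$, by its extensions $\mathbf ux$, $x\in\mathcal X$, with weights $wP(\mathbf ux)/P(\mathbf u)$. Discard those whose count exceeds $c$.

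   (b) For $0\le k\le c$, let $W_t(k)$ be the total weight of the extensions with count $k$. If it is positive, draw $M$ of them independently, with probabilities proportional to weight. Store the draws in their place, each with weight $W_t(k)/M$.
3. Return $\hat p=\sum_{k\le c}W_n(k)$. Return also one stored sequence, drawn in proportion to weight (an arbitrary sequence if $\hat p=0$).

A run makes at most $|\mathcal X|n(c+1)M$ extensions. Each takes at most $m$ membership tests for $\mathcal V$.

**Theorem 1.** *For either count, $\hat p$ is unbiased. Let $0\le c\le n$ and $0<\epsilon\le1$. In each of the following cases, $\hat p$ has relative error at most $\epsilon$, and the law of the returned sequence is within $\epsilon$ in total variation of the law of $\mathbf s_n$ given $N(\mathbf s_n)\le c$.*

*(a) $m\mu\le1-\delta$ for some $0<\delta<1$, $n\ge m\ge m_0$, and $M\ge n^K/\epsilon^2$. Here $m_0$ depends only on $\sigma$ and $\delta$, and*
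$$K=400\rho^5(4|\mathcal X|/\delta)^{8/\delta}.$$

*(b) $m\mu<1/(8\rho^3)$ and $M\ge8\rho^4n(c+1)/\epsilon^2$.*

When $m<m_0$, the p-value can be found exactly in $O(n(c+1))$ operations. One uses a recursion on the last $m$ letters, the count, and the distance (truncated at $m$) to the last counted word. Hence for fixed $\sigma$ and $\delta$ there is a fully polynomial randomized approximation scheme for all motifs of load at most $1-\delta$ and all $n\ge m$.

### *2.3 Example*

Consider inverted repeats with arms of length $k$ and a gap of length at most $d$, under independent uniform bases. Then $m=2k+d$, and the load is at most $(2k+d)(d+1)4^{-k}$. For large $k$, Theorem 1(a) covers all gaps $d\le(1-\delta)2^k$. For $k=8$ and $d=80$ the load is below $1/8$, so $M=8n(c+1)/\epsilon^2$ suffices by Theorem 1(b). A recursion on the preceding $m-1$ letters would have $4^{95}$ states.

## 3. THE DECAY RATE OF MOTIF-FREE SEQUENCES

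By (2.1) the sequence $\rho F_t(0)$ is submultiplicative, so $\lambda=\lim_tF_t(0)^{1/t}$ exists. The number $\Lambda=\lambda^m$ is the long-run probability of staying motif-free for another $m$ letters. Below load 1 it is bounded away from zero, uniformly in the motif and in $m$.

**Theorem 2.** *(a) Let $0<\delta<1$. If $m\mu\le1-\delta$ and $m$ exceeds a constant depending only on $\sigma$ and $\delta$, then*
$$\Lambda\ge\Lambda_0:=\{\delta/(4|\mathcal X|)\}^{2/\delta}.$$

*(b) Let the letters be independent uniform DNA bases. For each sufficiently small $\delta>0$ and all large $m$, some $\mathcal V_0\subset\mathcal X^m$ has load at most $1-2\delta$ and $\Lambda\le2^{-\delta^{-1/3}/60}$.*

To prove (a), we wrap the sequence around a circle slightly longer than $m$. A union bound shows that many such circles are motif-free, and an entropy inequality unwraps them onto the line.

The variance of Algorithm S is controlled by any $R$ for which
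$$F_a(k)F_b(l)\le R\,F_{a+b}(k+l)\quad\text{for all }a,b,k,l\ge0\text{ with }a+b\le n.\tag{3.1}$$
Bui and Rosenfeld (2024) obtained the case $k=l=0$, with $R$ independent of $n$, by discarding the concatenations that contain a word across the junction. Near load 1 this is not possible. The motif-free sequences may pass through many classes in a fixed order, and $R$ must then grow like a power of $n$, see Appendix D.

In Appendix B we show that a power of $n$ is always enough. A determinant inequality and Theorem 2(a) determine $Ez^{N}$ up to a polynomial factor, with no assumption of irreducibility on the motif-free sequences. We then show that the Chernoff bound for $F_n(c)$ is sharp up to a polynomial factor, uniformly in $c$ and in the motif. This gives (3.1).

## 4. HARDNESS ABOVE THE THRESHOLD

Hardness holds even for motifs given by small deterministic automata. For these, $\mu$ can be computed exactly and words can be sampled exactly from the motif.

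**Theorem 3.** *Fix $0<\delta<1$ and a chain on $\{\mathtt a,\mathtt c,\mathtt g,\mathtt t\}$ with positive rational transition probabilities. Let $m$ and $n$ be given in unary, together with a deterministic automaton recognizing a motif $\mathcal V\subset\mathcal X^m$ of load at most $1+\delta$. Deciding whether $F_n(0)>0$ is NP-hard under zero-error randomized reductions. Hence, unless NP = RP, no polynomial-time estimator of $F_n(0)$ has relative error at most $1/2$ for all these motifs.*

The proof, in Appendix C, starts from an unavoidable set of load $1+o(1)$. The set is then altered so that a sequence can escape it only by spelling out a satisfying assignment of a given formula.

## 5. THE COST NEAR THE THRESHOLD

The exponent $K$ in Theorem 1(a) grows exponentially in a power of $1/\delta$. This is so for every algorithm that relies on membership tests.

**Theorem 4.** *Let the letters be independent uniform DNA bases, let $\delta>0$ be sufficiently small, and put $k=2^{\lfloor\delta^{-1/3}/780\rfloor}$. For all large $m$ there is an $n\in[m,m^{3/2}]$ with the following property. Suppose that a randomized algorithm accesses the motif only through membership tests. Suppose also that, for every $\mathcal V\subset\mathcal X^m$ of load at most $1-\delta$, it estimates $F_n(0)$ within a factor of 2 with probability at least $2/3$. Then it makes at least $n^{k/20}$ tests in the worst case.*

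The small value of $\Lambda$ in Theorem 2(b) leaves room for $k$ dominant classes of motif-free sequences, which can be visited only in increasing order. A very rare word that permits a restart then changes the p-value substantially. The details are in Appendix D.

## 6. DISCUSSION

Theorems 1 and 3 show that the worst-case difficulty of a lower-tail p-value is decided by the load, however small the p-value is. Below load 1, nothing need be known about the overlap structure of the words.

Some questions remain. We have not determined the power of $1/\delta$ in the worst case of $\log(1/\Lambda)$, or in the logarithm of the best exponent. In both cases it lies between $1/3$ and 1. Theorem 3 is a worst-case statement, and particular families such as single weight matrices may remain tractable above load 1. Finally, only part (b) of Theorem 1 gives a sample size that could be used as stated, and we report no numerical experiments.

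## APPENDIX A: PROOF OF THEOREM 2

### *A.1 The lower bound*

Let $\mathcal V^*$ be the set of words of length $m$ that end with a word of $\mathcal V$. Its probability is $\mu$. Put $L=m+\lfloor\delta m/2\rfloor$ and $g=L-m+1>\delta m/2$, so that $L\mu\le1-\delta/2$. Take $m\ge2$ so large that the $j$-step transition probabilities satisfy $|\sigma_j(x,y)/\pi(y)-1|\le\delta/8$ for all $j\ge g$.

Give $\mathbf y\in\mathcal X^L$ the weight $\prod_{i=1}^L\sigma(y_iy_{i+1})$, with $y_{L+1}=y_1$. The total weight is $\sum_x\sigma_L(x,x)\ge1-\delta/8$. The words beginning with a given $\mathbf v\in\mathcal X^m$ have weight
$$P(\mathbf v)\sigma_g(v_m,v_1)/\pi(v_1)\le(1+\delta/8)P(\mathbf v).$$
Hence the set $\mathcal C$ of words with no rotation beginning in $\mathcal V^*$ has weight
$$W\ge1-\delta/8-(1+\delta/8)L\mu\ge\delta/4.$$

Draw $Y_1\cdots Y_L$ from $\mathcal C$ in proportion to weight. Its law is invariant under rotation. Let $h_j=H(Y_j\mid Y_1,\ldots,Y_{j-1})$ be the conditional entropies, and let $\gamma=-E\log\sigma(Y_1Y_2)\ge0$. Since $H(Y_1,\ldots,Y_L)=L\gamma+\log W$,
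$$\log W=\sum_{j=1}^L(h_j-\gamma).$$
Rotation invariance gives $h_1\ge h_2\ge\cdots\ge h_L$. Also $h_1\le\log|\mathcal X|$, and $h_2\le\gamma$ by Gibbs' inequality. Therefore
$$\log(\delta/4)\le\log|\mathcal X|+g(h_m-\gamma).\tag{A.1}$$

The words $Y_1\cdots Y_{m-1}$ and $Y_2\cdots Y_m$ have the same law. So there is a two-sided stationary Markov chain $(Y_i')$ of order $m-1$ in which any $m$ consecutive letters are distributed as $Y_1\cdots Y_m$. It contains no word of $\mathcal V$, and $H(Y_1',\ldots,Y_t')\ge th_m$. By Jensen's inequality,
$$\log F_t(0)\ge H(Y_1',\ldots,Y_t')+E\log P(Y_1'\cdots Y_t')\ge t(h_m-\gamma)+\log\min_x\pi(x).$$
Thus $\log\lambda\ge h_m-\gamma$. Part (a) follows from (A.1) and $m/g<2/\delta$. $\Box$

### *A.2 A motif with fast decay*

We raise the crossing level in the construction of Mykkeltveit (1972). The effect is related to the small persistence probabilities of Gaussian processes whose spectrum vanishes at the origin (Feldheim et al., 2021).

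Let $\xi(\mathtt a)=\xi(\mathtt c)=1$ and $\xi(\mathtt g)=\xi(\mathtt t)=-1$. Put $h=2\sqrt{\delta m}$ and
$$S(u_1\cdots u_{m-1})=\sum_{j=1}^{m-1}\sin(2\pi j/m)\,\xi(u_j).$$
Define
$$\mathcal V_0=\{\mathbf w\in\mathcal X^m:\ S(w_1\cdots w_{m-1})\le h<S(w_2\cdots w_m)\}.$$

*The load.* Extend $\mathbf w\in\mathcal X^m$ periodically and let $Z=\sum_{j=1}^me^{2\pi\mathrm ij/m}\xi(w_j)$. Then $S(w_{t+1}\cdots w_{t+m-1})=\operatorname{Im}(e^{-2\pi\mathrm it/m}Z)$, a sinusoid in $t$. So at most one of the $m$ rotations of $\mathbf w$ lies in $\mathcal V_0$, and none does if $|Z|\le h$. By the central limit theorem, as $m\to\infty$,
$$m\mu\le P\{|Z|>h\}\to e^{-4\delta}<1-2\delta.$$

*The decay rate.* Let $S_i=S(s_{i+1}\cdots s_{i+m-1})$ for $0\le i\le t-m+1$. The sine coefficients sum to zero, so the sum of $S_i$ over any interval of indices has modulus at most $2m^2$. If $\mathbf s_t$ avoids $\mathcal V_0$, the indices with $S_i>h$ form an initial interval. Hence $\sum_iS_i^+\le ht+2m^2$, and
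$$\sum_i|S_i|\le2ht+6m^2.$$

Let $b=\lceil36(4\delta)^{1/3}m\rceil$, which is at most $m/4$ for small $\delta$ and large $m$. In some residue class modulo $b$, the sum of $|S_i|$ is at most $(2ht+6m^2)/b$. For large $t$, that class contains at least $t/(3b)$ indices with $|S_i|\le4h$.

We use the following lemma of Erdős (1945). A sum of $q$ independent random signs, with coefficients of modulus at least $d$, lies in a given half-open interval of length $2d$ with probability at most $\binom q{\lfloor q/2\rfloor}2^{-q}\le q^{-1/2}$.

The last $b$ signs in $S_i$ are independent of $S_{i-b},S_{i-2b},\ldots$. At least $b/2$ of them have coefficients of modulus at least $2b/m$. So, given all letters before these $b$, the probability that $|S_i|\le4h$ is at most
$$(1+2hm/b)\sqrt{2/b}\le2\sqrt2/216+o(1)<1/64.$$
A union bound over residue classes and their subsets gives
$$F_t(0)\le b\,2^{t/b+1}64^{-t/(3b)}=2b\,2^{-t/b}.$$
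Hence $\Lambda\le2^{-m/b}\le2^{-\delta^{-1/3}/60}$ for large $m$. $\Box$

## APPENDIX B: PROOF OF THEOREM 1

### *B.1 The variance*

The martingale argument in the first lemma is standard for particle methods, see Cérou et al. (2011) and Chan and Lai (2013).

**Lemma 1.** *The estimator $\hat p$ is unbiased. If $F_n(0)>0$, (3.1) holds and $M\ge2\rho^2R^2n(c+1)/\epsilon^2$, then the other conclusions of Theorem 1 hold.*

*Proof.* Let $\eta_a$ be the weighted measure stored after step $a$, and let $Z_t(k)=\sum_{j\le k}W_t(j)$. Fix $t\le n$ and $k\le c$, and put $\phi_a(\mathbf u)=P\{N(\mathbf s_t)\le k\mid\mathbf s_a=\mathbf u\}$. Then $\eta_a(\phi_a)$, $0\le a\le t$, is a martingale running from $F_t(k)$ to $Z_t(k)$. In the same way, $E\eta_n(\mathcal A)=P\{\mathbf s_n\in\mathcal A,\ N(\mathbf s_n)\le c\}$ for every set $\mathcal A$.

By (2.1) and (2.2), $\phi_a\le\rho F_{t-a}(k-j)$ on sequences with count $j\le k$, and $\phi_a=0$ on the others. The last martingale increment is zero. Since $W_a(j)\le Z_a(j)$, summing the variances of the increments gives
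$$EZ_t(k)^2\le F_t(k)^2+\frac{\rho^2}M\sum_{a=1}^{t-1}\sum_{j=0}^kE[Z_a(j)^2]\,F_{t-a}(k-j)^2.$$
Let $v_t=\max_{k\le c}EZ_t(k)^2/F_t(k)^2$ and $\theta=\rho^2R^2(c+1)/M$. By (3.1), $v_t\le1+\theta\sum_{1\le a<t}v_a$. Hence $v_n\le e^{n\theta}\le1+\epsilon^2$, which bounds the relative error.

Given the run, the returned sequence has a law $\nu$ with $\eta_n=\hat p\nu$. Thus $|\nu(\mathcal A)-\eta_n(\mathcal A)/p|\le|1-\hat p/p|$. Taking expectations gives the bound in total variation. $\Box$

### *B.2 Joining two sequences*

**Lemma 2.** *Let $a,b\ge0$, and suppose that $F_{a-m}(k)\le\beta F_a(k)$ and $F_{b-m}(l)\le\beta F_b(l)$. Then*
$$F_{a+b}\big(k+l+\lfloor2\rho^3\beta^2m\mu\rfloor\big)\ge F_a(k)F_b(l)/(2\rho).$$

*Proof.* Let $\mathbf u$ and $\mathbf v$ be independent copies of $\mathbf s_a$ and $\mathbf s_b$, and let $\mathcal E=\{N(\mathbf u)\le k,\ N(\mathbf v)\le l\}$. Write $\mathbf u=\mathbf u'\mathbf u''$ and $\mathbf v=\mathbf v''\mathbf v'$, where $\mathbf u''$ and $\mathbf v''$ have lengths $\min(a,m)$ and $\min(b,m)$.

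Then $B(\mathbf u,\mathbf v)=B(\mathbf u'',\mathbf v'')$, and $\mathcal E$ implies $N(\mathbf u')\le k$ and $N(\mathbf v')\le l$. By (2.1), $P(\mathbf u)P(\mathbf v)\le\rho^3P(\mathbf u')P(\mathbf u''\mathbf v'')P(\mathbf v')$. Therefore
$$E[B(\mathbf u,\mathbf v);\mathcal E]\le\rho^3F_{a-m}(k)\,m\mu\,F_{b-m}(l)\le\rho^3\beta^2m\mu\,P(\mathcal E).$$
By Markov's inequality, $B\le\lfloor2\rho^3\beta^2m\mu\rfloor$ on at least half of $\mathcal E$. Now apply (2.2) and (2.1). $\Box$

*Proof of Theorem 1(b).* The count can increase between $t$ and $t+m$ only if a word ends in $(t,t+m]$. That event involves only letters after position $t-m$. So for every integer $t$,
$$F_t(k)-F_{t+m}(k)\le\rho m\mu F_{t-m}(k).$$
Since $\rho m\mu\le1/4$, induction from $t\le0$ gives $F_{t-m}(k)\le2F_t(k)$ for all $t$. In particular $F_n(0)>0$. Lemma 2 with $\beta=2$ gives (3.1) with $R=2\rho$, and Lemma 1 applies. $\Box$

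### *B.3 Generating functions*

The next lemma uses the determinant inequality of Carleman (1921). Its bound does not depend on the dimension.

**Lemma 3.** *Let $A$ be a non-negative square matrix with spectral radius $\alpha>0$ and $\|A\|^2:=\sum_{u,v}A(u,v)^2\le\kappa\alpha^2$. For every non-negative unit vector $f$ and every $j\ge0$,*
$$f^TA^jf\le13(j+1)^\kappa\alpha^j.$$

*Proof.* Scale so that $\alpha=1$, and let $0<\omega<1$. For complex $\zeta$ we have $|1-\zeta|\le\exp(-\operatorname{Re}\zeta+|\zeta|^2/2)$. By Schur's inequality, the squared moduli of the eigenvalues of a real matrix $C$ sum to at most $\|C\|^2$. Hence
$$|\det(I-C)|\le\exp(-\operatorname{tr}C+\|C\|^2/2).$$
Take $C=\omega A-ff^T$, for which $\operatorname{tr}C=\omega\operatorname{tr}A-1$ and $\|C\|^2\le\omega\kappa+1$.

Next, $1/\det(I-\omega A)=\exp(\sum_{i\ge1}\omega^i\operatorname{tr}A^i/i)$. For $i\ge2$, Schur's inequality and $\alpha=1$ give $\operatorname{tr}A^i\le\kappa$. By the formula for a rank-one perturbation of a determinant,
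$$1+\sum_{i\ge0}\omega^if^TA^if=\frac{\det(I-C)}{\det(I-\omega A)}\le\exp\Big(\frac32+\kappa\sum_{i\ge1}\frac{\omega^i}i\Big)=\frac{e^{3/2}}{(1-\omega)^\kappa}.$$
All terms on the left are non-negative. For $j\ge1$ take $\omega=j/(j+1)$, and use $\omega^{-j}\le e$ and $e^{5/2}<13$. The case $j=0$ is trivial. $\Box$

Assume from now on the hypotheses of Theorem 1(a), and put $\kappa=\rho^2/\Lambda_0^2\ge1$. Since $n\ge m\ge m_0$, we may suppose that $m$ and $n$ exceed any constant depending only on $\sigma$ and $\delta$.

For $0\le z\le1$ let $G_t(z)=Ez^{N(\mathbf s_t)}$, with $0^0=1$. By (2.1) and (2.2), $\rho G_t(z)$ is submultiplicative. Fekete's lemma and Theorem 2(a) show that $\lambda(z)=\lim_tG_t(z)^{1/t}$ exists and that
$$G_t(z)\ge\lambda(z)^t/\rho,\qquad\Lambda_0\le\lambda(z)^m\le1.\tag{B.1}$$

For the overlapping count, define for $\mathbf u,\mathbf v\in\mathcal X^m$
$$f(\mathbf u)=\sqrt{P(\mathbf u)},\qquad A(\mathbf u,\mathbf v)=f(\mathbf u)f(\mathbf v)\frac{\sigma(u_mv_1)}{\pi(v_1)}z^{B(\mathbf u,\mathbf v)}.$$
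Then $\|A\|\le\rho$. Also $f^TA^jf=Ez^{N(\mathbf s_{(j+1)m})-N(\mathbf s_m)}$, which lies between $G_{(j+1)m}(z)$ and $G_{jm}(z)$. As $f$ is strictly positive, $A$ has spectral radius $\lambda(z)^m$. Since $G_t$ is non-increasing in $t$, Lemma 3 gives
$$G_t(z)\le13\Lambda_0^{-2}(t/m+1)^\kappa\lambda(z)^t\quad\text{for all }t\ge0.\tag{B.2}$$
At $z=0$ this is a bound on $F_t(0)$, which is the same for both counts.

**Lemma 4.** *Let $z_0=n^{-9\kappa}$ and $D=n^{10\kappa}$. For either count, $0\le t\le n^2$ and $z_0\le z\le1$,*
$$G_t(z)\le D\lambda(z)^t\qquad\text{and}\qquad G_t(z_0)\le2F_t(0).$$

*Proof.* For the overlapping count, the first bound follows from (B.2). For the non-overlapping count, $N(\mathbf{uv})\le N(\mathbf u)+N(\mathbf v)+1$. So $zG_t(z)/\rho$ is supermultiplicative, and $G_t(z)\le(\rho/z)\lambda(z)^t\le D\lambda(z)^t$.

For the second bound, (B.2) gives $F_t(0)\le n^{3\kappa}\lambda^t$ for $t\le n^2$. Cutting greedily, a sequence with non-overlapping count $j$ can be written as $\mathbf u_1x_1\cdots\mathbf u_jx_j\mathbf u_{j+1}$, with letters $x_i$ and motif-free words $\mathbf u_i$. By (2.1), such sequences have total probability at most $n^{2j}\rho^jn^{3\kappa(j+1)}\lambda^{t-j}$. Both counts are at least $j$ on them. Hence
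$$G_t(z_0)-F_t(0)\le n^{3\kappa}\lambda^t\sum_{j\ge1}(\rho n^{2-6\kappa}/\Lambda_0)^j\le\lambda^t/\rho\le F_t(0).\quad\Box$$

In particular, we have the Chernoff bound
$$F_t(k)\le Dz^{-k}\lambda(z)^t\qquad(t\le n^2,\ z_0\le z\le1),\tag{B.3}$$
which holds trivially for negative $t$.

### *B.4 Sharpness of the Chernoff bound*

**Lemma 5.** *For all $0\le t\le n$ and $c\ge0$, there is a $z\in[z_0,1]$ such that*
$$F_t(c)\ge n^{-150\rho\kappa^2}z^{-c}\lambda(z)^t.$$

*Proof.* Let $r=\lfloor8\rho\kappa\rfloor$, $J=\lceil3\log_2D\rceil$ and $\ell=t+2Jm\le n^2$. If $c\le r$, take $z=z_0$. Then Lemma 4 and (B.1) give
$$F_t(c)\ge G_t(z_0)/2\ge(2\rho)^{-1}z_0^r\,z_0^{-c}\lambda(z_0)^t,$$
which suffices. So assume that $c'=c-r>0$.

*Step 1: choosing $z$.* Let $Q_z$ be the law on $\mathcal X^\ell$ proportional to $P(\mathbf u)z^{N(\mathbf u)}$. If $Q_1\{N\le c'\}\ge1/2$, then $F_t(c)\ge1/2$ and $z=1$ works. Otherwise, since $Q_{z_0}\{N=0\}\ge1/2$ by Lemma 4, continuity gives a $z\in[z_0,1]$ with $Q_z\{N\le c'\}=1/2$.

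*Step 2: two pieces whose counts add up to $c'$.* Draw $\mathbf u$ and $\mathbf v$ independently from $Q_z$. With probability $1/4$ we have $N(\mathbf v)\le c'<N(\mathbf u)$. As $a$ goes from 0 to $\ell$, the sum
$$N(u_1\cdots u_a)+N(v_{a+1}\cdots v_\ell)$$
goes from $N(\mathbf v)$ to $N(\mathbf u)$. By (2.2) its upward steps are at most 1, so on this event it equals $c'$ for some $a<\ell$.

Hence there are fixed $a+b=\ell$ and $k+l=c'$ such that each of the events $\{N(u_1\cdots u_a)=k\}$ and $\{N(v_{a+1}\cdots v_\ell)=l\}$ has probability at least $1/(4\ell^2)$. On the other hand, by (2.1), (2.2), (B.1) and Lemma 4, the first event has probability at most
$$\rho z^kF_a(k)G_b(z)/G_\ell(z)\le\rho^2Dz^kF_a(k)\lambda(z)^{-a}.$$
The second event is bounded in the same way. Since $4\ell^2\rho^2\le D$,
$$F_a(k)\ge D^{-2}z^{-k}\lambda(z)^a,\qquad F_b(l)\ge D^{-2}z^{-l}\lambda(z)^b.\tag{B.4}$$

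*Step 3: trimming the pieces.* Let $\beta=2/\Lambda_0$. By (B.1), (B.3) and (B.4),
$$\beta^{-j}F_{a-jm}(k)\le2^{-j}D^3F_a(k)\quad\text{for all }j\ge0.$$
So the left side attains its maximum at some $j\le J$. For this $j$, let $a'=\max(a-jm,0)$. Then $F_{a'-m}(k)\le\beta F_{a'}(k)$ by maximality, and $F_{a'}(k)\ge F_a(k)$. Define $b'$ in the same way. We have $a'+b'\ge\ell-2Jm=t$.

*Step 4: joining them.* Since $m\mu<1$, we have $\lfloor2\rho^3\beta^2m\mu\rfloor\le r$. By Lemma 2 and (B.4),
$$F_t(c)\ge F_{a'+b'}(c)\ge\frac{F_a(k)F_b(l)}{2\rho}\ge\frac{z_0^r\Lambda_0^{2J}}{2\rho D^4}\,z^{-c}\lambda(z)^t.$$
Finally, $z_0^{-r}\le n^{72\rho\kappa^2}$, $\Lambda_0^{-2J}\le2^{\kappa J}\le n^{31\kappa^2}$ and $2\rho D^4\le n^{41\kappa}$. $\Box$

*Proof of Theorem 1(a).* Given $a,b,k,l$ with $a+b\le n$, take $z$ from Lemma 5 for length $a+b$ and count $k+l$. By (B.3),
$$F_a(k)F_b(l)\le D^2z^{-k-l}\lambda(z)^{a+b}\le n^{170\rho\kappa^2}F_{a+b}(k+l).$$
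Also $F_n(0)>0$ by (B.1). Lemma 1 now applies whenever $M\ge n^{400\rho\kappa^2}/\epsilon^2$, and $400\rho\kappa^2=K$. $\Box$

## APPENDIX C: PROOF OF THEOREM 3

The underlying unavoidable set is a one-sided form of the minimizers of Roberts et al. (2004).

Let $\Phi$ be a formula in conjunctive normal form, padded to have $r$ variables and $r$ clauses with $r$ large. Identify assignments with words in $\{\mathtt g,\mathtt t\}^r$. Put $m=3r$ and $\sigma_{\max}=\max_{x,y}\sigma(xy)<1$. Let $k$ be the least integer with $\sigma_{\max}^{k-1}\le m^{-4}$. Then $4^k$ is polynomial in $m$, and $2k\le r$.

Order $\mathcal X^k$ uniformly at random, and then move $\tau=\mathtt a^{k-1}\mathtt c$ to the front. Let $\mathcal V$ consist of the words $\mathbf w\in\mathcal X^m$ that satisfy at least one of the following.

1. The prefix $w_1\cdots w_k$ is not $\tau$, and no $k$-letter subword of $\mathbf w$ comes earlier in the order.
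2. The first copy of $\tau$ in $\mathbf w$ starts at a position $j\le r$, and the $r$ letters after that copy are not an assignment satisfying clause $j$.

An automaton for $\mathcal V$ need only store the position, the first and the latest $k$ letters, the index $j$ and a few flags. It therefore has polynomial size.

*The load.* Two given $k$-letter subwords of $\mathbf s_m$ coincide with probability at most $\sigma_{\max}^k$. If all of them are distinct, condition 1 holds with probability at most $1/(m-k+1)$ over the choice of order. Hence
$$E\mu\le(m-k+1)^{-1}+m^2\sigma_{\max}^k+r\sigma_{\max}^{k-1}=(1+o(1))/m.$$
By Markov's inequality, $m\mu\le1+\delta$ with probability at least $\delta/3$. We compute $\mu$ exactly from the automaton and redraw the order until this holds. Put $n=(4^k+1)m$.

*Suppose that $\mathbf y$ satisfies $\Phi$.* In the sequence $\tau\mathbf y\tau\mathbf y\cdots$, every $m$-letter subword contains $\tau$, and every $\tau$ is followed by $\mathbf y$. Both conditions fail everywhere, so $F_n(0)>0$.

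*Suppose that some sequence of length $n$ avoids $\mathcal V$.* Start at position $r$. If the $k$-letter subword there is not $\tau$, then condition 1 fails only because a subword earlier in the order starts less than $m$ places to the right. Move there and repeat. After fewer than $4^k$ moves we reach a copy of $\tau$, at a position $i$ with $r\le i\le n-m+1$.

No copy of $\tau$ starts at any $i'\in(i-r,i)$. Indeed, copies of $\tau$ cannot overlap, so the $r$ letters after such a copy would include the letter $\mathtt a$ at position $i$. The subword starting at $i'$ would then satisfy condition 2.

Hence for each $j\le r$, the $m$-letter subword starting at $i-j+1$ has its first $\tau$ at position $j$. Since condition 2 fails for all these subwords, the $r$ letters after $\tau$ satisfy every clause.

Thus $F_n(0)>0$ exactly when $\Phi$ is satisfiable. An estimator with relative error at most $1/2$ equals zero when $F_n(0)=0$, and is non-zero with probability at least $3/4$ otherwise. If it ran in polynomial time, satisfiability would be in RP. $\Box$

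## APPENDIX D: PROOF OF THEOREM 4

Fix a small $\delta$, and let $q=\lfloor\delta^{-1/3}/780\rfloor\ge6$ and $k=2^q$. Throughout, $m$ is large and $\mathcal V_0$ is the motif of Theorem 2(b).

### *D.1 A motif with $k$ classes in series*

A *tag* is a word $\mathtt a^r\mathtt c\mathbf y$ with $\mathbf y\in\{\mathtt g,\mathtt t\}^q$. Its *label* is $\mathbf y$, read as a number in $\{1,\ldots,k\}$. Tags have length $d=r+1+q$, and one starts at a given position with probability $\theta=k4^{-d}$. Choose $r\ge1$ so that $q\le m\theta<4q$. Then $d=O(\log m)$.

Tags cannot overlap, and changing their labels neither creates nor destroys a tag. So, given their positions, the labels are independent and uniform. By the Poisson approximation of Chen (1975), the number of tags in $t\le m$ consecutive letters is within $O(md\theta^2+d\theta)=o(1)$, in total variation, of a Poisson variable with mean $t\theta$.

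A word has a *descent* if one of its tags has a larger label than a later one. It is *ordered* if it has a tag and no descent. For $\mathbf w\in\mathcal X^m$, let $\mathbf w^-$ and $\mathbf w^+$ be its first and last $m-1$ letters. Define $\mathcal V$ as follows.

1. If $\mathbf w^-$ is ordered, then $\mathbf w\in\mathcal V$ exactly when $\mathbf w$ has a descent or $\mathbf w^+$ has no tag.
2. Otherwise, $\mathbf w\in\mathcal V$ exactly when $\mathbf w\in\mathcal V_0$.

A word put into $\mathcal V$ by rule 1 begins or ends with a tag, and has no descent in $w_{d+1}\cdots w_{m-d}$. This middle part contains $q$ disjoint blocks of length $\lfloor(m-2d)/q\rfloor$. Each block has a descent with probability at least $(1-2/e)/4-o(1)>1/20$. So rule 1 contributes at most $8q(19/20)^q\le\delta$ to the load, and $\mathcal V$ has load at most $1-\delta$.

Call a sequence *basic* if all its tags have label 1 and every $(m-1)$-letter subword contains a tag. Let $b_t$ be the probability that $\mathbf s_t$ is basic. This is submultiplicative, so $b_t\ge\lambda_1^t$, where $\lambda_1=\lim_tb_t^{1/t}$.

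Consider blocks of length $\lfloor m/3\rfloor$ that end in $\mathtt{cc}$ and contain exactly one tag, of label 1. No tag can use a letter of $\mathtt{cc}$, so any concatenation of such blocks is basic. By the Poisson approximation, a block is of this form with probability at least $e^{-4q/3}/(16k)\ge2^{-4q}$. Hence
$$\lambda_1^m\ge2^{-13q}\ge2^{-\delta^{-1/3}/60}.\tag{D.1}$$

Cut a sequence avoiding $\mathcal V$ just before its first ordered $(m-1)$-letter subword, or at its end if there is none. The first part avoids $\mathcal V_0$. In the second part, by rule 1, every $(m-1)$-letter subword is ordered and no $m$-letter subword has a descent. Any two consecutive tags there lie in one of these subwords, so the labels are non-decreasing.

The second part is therefore a non-decreasing relabelling of a basic sequence. Each basic sequence of length at most $t$ has at most $(t+1)^k$ such relabellings. By Theorem 2(b) and (D.1), the rate $\lambda$ of $\mathcal V$ is at most $\lambda_1$.

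Conversely, a basic sequence of length $mT$ has at least $T$ tags, and all its non-decreasing relabellings avoid $\mathcal V$. Different basic sequences have different relabellings. Hence, for the motif $\mathcal V$,
$$\psi(T):=F_{mT}(0)/\Lambda^T\ge\binom{T+k-1}{k-1}\ge\frac{T^{k-1}}{(k-1)!}.\tag{D.2}$$

### *D.2 Hiding a restart*

By (B.1) and (B.2), $1\le\psi(T)\le m^\kappa$ for $T\le\sqrt m$. Starting from $\lceil m^{1/4}\rceil$, we can double at least $(\log_2m)/5$ times without exceeding $\sqrt m$. So some $T\in[m^{1/4},\sqrt m/2]$ has $\psi(2T)\le2^{5\kappa}\psi(T)$.

Put $n=2mT$, $p'=F_{mT}(0)$ and $I=\lfloor m^{k/10}\rfloor$. By (D.2), and since $(k-1)/4>k/5$,
$$\frac{p'^2}{F_n(0)}=\frac{\psi(T)^2}{\psi(2T)}\ge\frac{2^{-5\kappa}m^{(k-1)/4}}{(k-1)!}\ge100I^2.\tag{D.3}$$

Each word of length $\lfloor m/2\rfloor$ has probability at most $p'/(2I)$, because $p'\ge\Lambda_0^{\sqrt m}$. We can therefore choose greedily disjoint sets $\mathcal A_1,\ldots,\mathcal A_I$ of such words so that
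$$P\{\mathbf s_{mT}\text{ avoids }\mathcal V\text{ and ends with a word of }\mathcal A_i\}\ge p'/(2I)\quad\text{for each }i.$$
Choose disjoint sets $\mathcal B_1,\ldots,\mathcal B_I$ in the same way for the beginning of the sequence.

Let $\mathcal V^{(i)}$ be $\mathcal V$ with every word that has a subword in $\mathcal A_i\cup\mathcal B_i$ removed. Its load is at most $1-\delta$. Suppose that $\mathbf u$ and $\mathbf v$ have length $mT$ and avoid $\mathcal V$, that $\mathbf u$ ends in $\mathcal A_i$, and that $\mathbf v$ begins in $\mathcal B_i$. Every $m$-letter subword across the junction contains one of these two end words, so $\mathbf{uv}$ avoids $\mathcal V^{(i)}$. By (D.3), the p-value for $\mathcal V^{(i)}$ is at least $p'^2/(4I^2)\ge25F_n(0)$.

An algorithm as in the theorem must therefore distinguish $\mathcal V$ from each $\mathcal V^{(i)}$. When run on $\mathcal V$, it must test a word of $\mathcal V\setminus\mathcal V^{(i)}$ with probability at least $1/3$, for every $i$. A word belongs to $\mathcal V\setminus\mathcal V^{(i)}$ for at most $2m$ values of $i$. So the expected number of tests on $\mathcal V$ is at least $I/(6m)$. This exceeds $n^{k/20}$ for large $m$, because $n\le m^{3/2}$ and $k>40$. $\Box$
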